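# A Short Regret Proof for the Sequential UCB-based Hungarian Algorithm, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

***Abstract*—Shi and Mei stated a regret bound of order $\widetilde O(d\sqrt T)$ for an algorithm that assigns agents to tasks while learning a logistic utility model. We give a proof of about one page that uses no probabilistic results beyond the inequalities of Ville and McDiarmid. It keeps their exploration parameter and improves their constant and failure probability. One correction is unavoidable, because we show by a counterexample that the theorem is false as printed. It suffices either to lengthen the random initial phase by a term logarithmic in the total number of pairs, or to fit the model over the unit ball.**

## I. Introduction

When the utilities of all agent-task pairs are known, the Hungarian algorithm (Kuhn, 1955) finds a best one-to-one assignment. Shi and Mei (2022) considered a sequential version in which the utilities must be learned from binary feedback. After a warm-up of random assignments, their algorithm fits a penalized logistic regression and applies the Hungarian algorithm to upper confidence bounds (UCBs). Their main theorem bounds its cumulative regret.

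The difficulty is that the logistic loss flattens far from the true parameter, so the estimate must be kept nearby in every round. For this step Shi and Mei use a bound of Li et al. (2017) that requires non-adaptive covariates, whereas the algorithm chooses its covariates adaptively. Kveton et al. (2020) pointed out the same gap in Li et al. and closed it with a longer warm-up.

This paper gives a simpler proof of the regret bound and shows that the gap affects the statement itself. We apply one likelihood ratio inequality at one point of the segment joining the true parameter to the estimate. This locates the estimate and gives its confidence ellipsoid at the same time. The argument proves the printed theorem whenever the total number of pairs $N$ is at most exponential in $d$, and proves it for all $N$ after either of two small repairs. A separate construction shows that the unrepaired statement is false.

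Three lines of earlier work are relevant. First, the simplest previous analysis we know for this type of algorithm is that of Li et al. (2017), as corrected by Kveton et al. (2020). It uses the self-normalized inequality of Abbasi-Yadkori et al. (2011), an inverse-map lemma of Chen et al. (1999), and a singular value theorem for random matrices. We need none of these, although we keep the usual determinant argument for summing confidence widths (Dani et al., 2008). Liu et al. (2024) treat more general combinatorial logistic bandits with different algorithms. Second, our ingredients are known. Mixtures of likelihood ratios go back to Ville (1939) and Robbins (1970), and our Gaussian estimate is of the type in Kakade and Ng (2004). The closest confidence sequences are those of Lee et al. (2024), who use a constrained estimator, Kirschner et al. (2025) and Clerico et al. (2025). Shrinking an estimate toward the truth is a standard device in convex M-estimation (van de Geer, 2008). Finally, the statistical effect behind our counterexample appears in Lai and Wei (1982) and Lattimore (2023). Our construction makes the UCB assignment rule itself generate such a design from i.i.d. covariates.

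Sections II and III describe the model and the algorithm. Section IV states the results, Section V constructs the counterexample, and Section VI concludes. All proofs are in the Appendix.

**Notations.** We write $\mu(s)=1/(1+e^{-s})$, with derivative $\dot\mu$. The Euclidean norm is $\|v\|$, and $\|v\|_M^2=v^\top Mv$. The Frobenius norm is $\|\cdot\|_F$, and $\preceq$ is the positive semidefinite order.

## II. Problem Formulation and Background

Round $t=1,\dots,T$ presents $n_t$ agents and $n_t$ tasks, with covariates $x_i^t,z_j^t\in\mathbb R^d$. The *feature* of a pair $(x,z)$ is the entrywise product $\phi=x\circ z$. Its expected utility is $u(x,z)=\mu(\phi^\top\theta^*)$, where $\theta^*$ is unknown.

The player chooses an assignment, whose features we call $\phi_i^t$, and observes outcomes $U_i^t$. Given the past, the current covariates and the assignment, these are independent Bernoulli variables with means $\mu(\phi_i^{t\top}\theta^*)$. Historical data, if any, form a round $0$ with fixed features and outcomes from the same model. Put $N_t=n_1+\dots+n_t$ and $N=N_T$. The regret is

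$$R_T=\sum_{t=1}^T\frac1{n_t}\Big[\max_{j(\cdot)}\sum_i u(x_i^t,z_{j(i)}^t)-\sum_i\mu(\phi_i^{t\top}\theta^*)\Big],\tag{1}$$

where $j(\cdot)$ ranges over permutations.

### A. Two classical inequalities

*Ville (1939).* A nonnegative martingale with mean $1$ stays below $1/\delta$ at all times with probability at least $1-\delta$.

*McDiarmid (1989).* Let $F$ be a function of $n$ independent variables that changes by at most $c$ when one variable changes. Then $P(F\ge\mathbb EF+s)\le e^{-2s^2/(nc^2)}$ for $s>0$.

## III. The Algorithm

Fix $r>0$ and define

$$\ell_t(\theta)=\sum_{\tau=0}^t\sum_i\Big[\log\big(1+e^{\phi_i^{\tau\top}\theta}\big)-U_i^\tau\phi_i^{\tau\top}\theta\Big],\qquad L_t(\theta)=\ell_t(\theta)+\frac r2\|\theta\|^2.\tag{2}$$

Let $M_t=\sum_{\tau=1}^t\sum_i\phi_i^\tau\phi_i^{\tau\top}$ and $\bar M_t=M_t+rI$.

**Algorithm 1** (Shi and Mei, 2022). In rounds $t\le t_1$, assign by a random permutation. In rounds $t>t_1$, compute $\widehat\theta^t=\arg\min L_{t-1}$ and choose an assignment that maximizes the sum of

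$$b(x,z)=\mu\big(\phi^\top\widehat\theta^t+\lambda\|\phi\|_{\bar M_{t-1}^{-1}}\big),\qquad\phi=x\circ z.\tag{3}$$

The *constrained variant* differs only in minimizing $L_{t-1}$ over $\|\theta\|\le1$.

## IV. Theoretical Results

The assumptions are those of Shi and Mei.

**Assumption 1.** All features satisfy $\|\phi\|\le1$, and $\|\theta^*\|\le1$.

**Assumption 2.** The covariates in rounds $t\ge1$ are drawn independently, from $\mathcal P_X$ for agents and $\mathcal P_Z$ for tasks. The feature of an independent pair satisfies $\Sigma=\mathbb E[\phi\phi^\top]\succeq\sigma^2I$ with $\sigma>0$.

Their curvature constant $\kappa$ is the infimum of $\dot\mu(\phi^\top\theta)$ over $\|\phi\|\le1$ and $\|\theta-\theta^*\|\le1$. Thus $\kappa=\dot\mu(1+\|\theta^*\|)\in(1/10,1/5)$. For $\delta\in(0,1)$ we always use their parameter

$$\lambda=\frac1\kappa\sqrt{d\log\Big(1+\frac N{rd}\Big)+2\log\frac1\delta+r}.\tag{4}$$

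Their Theorem 2 asserts that, for some universal constants, the condition

$$N_{t_1}\ge C_1\frac{d+\log(1/\delta)}{\sigma^4}+C_2\frac{d+\log(T/\delta)}{\kappa^2\sigma^2}+C_3\frac r{\kappa\sigma^2}\tag{5}$$

implies, with probability at least $1-3\delta$,

$$R_T\le t_1+\frac{2d}\kappa\sqrt{T\log\Big(1+\frac Nd\Big)}\sqrt{\log\Big(1+\frac N{rd}\Big)+2\log\frac1\delta+r}.\tag{6}$$

We begin with the estimation error.

**Theorem 1.** Let Assumption 1 hold, and condition on the features of rounds $0,\dots,t_1$. Suppose $m=\lambda_{\min}(M_{t_1})>0$ and put

$$\gamma=\frac2\kappa\Big[d\log\frac N{\kappa md}+2\log\frac1\delta+r\Big].\tag{7}$$

If $m>\gamma$, then with probability at least $1-\delta$,

$$\|\widehat\theta^t-\theta^*\|_{\bar M_{t-1}}^2\le\gamma\qquad\text{for all }t_1<t\le T.$$

The constrained variant does not need the condition $m>\gamma$.

Our main result is the regret bound.

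**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose

$$N_{t_1}\ge\frac{8(1+\log(1/\delta))}{\sigma^4}+\frac{4(d\log N+2\log(1/\delta)+r)}{\kappa\sigma^2}.\tag{8}$$

Then with probability at least $1-2\delta$, Algorithm 1 satisfies

$$R_T\le t_1+\lambda\sqrt{\frac{dT}2\log\frac Nd}.\tag{9}$$

In particular, (6) holds with its leading factor $2$ replaced by $1/\sqrt2$. For the constrained variant, the term $d\log N$ may be deleted from (8).

The last result shows that Algorithm 1 needs such a term.

**Theorem 3.** Fix $\delta\in(0,1/3)$, $d=9$ and $r=t_1=1$, with no historical data. There are $c>0$ and instances satisfying Assumptions 1 and 2, with $T\to\infty$, such that:

1. For any fixed $C_1,C_2,C_3$, condition (5) eventually holds. Moreover $\sigma^2N_{t_1}\ge c\log N/(\log\log N)^8$.
2. The right side of (6) is $O(T^{3/4}\log^2T)$.
3. With probability tending to $1$, Algorithm 1 has $R_T\ge cT^{15/16}$, however it breaks ties.

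**Remark 1.** For any $C\ge0$, condition (5) with $(C_1,C_2,C_3)=(8+40C,\,2+C,\,4)$ implies (8) whenever

$$\log N\le C\big(\sigma^{-2}+d^{-1}\log(T/\delta)\big).$$

In this range we obtain the printed theorem unchanged. The range includes $N\le e^{Cd}$, since $\sigma^2\le1/d$. For the constrained variant we obtain the printed statement for every $N$, with constants $(8,2,4)$.

**Remark 2.** By Theorem 3, the dependence of (8) on $N$ is optimal up to a power of $\log\log N$. We do not determine whether the factor $d$ multiplying $\log N$ is needed, or whether (5) always suffices when the $n_t$ are bounded.

## V. A Counterexample

This section serves only Theorem 3. The proofs of Theorems 1 and 2 do not use it.

### A. Settings

Let $K$ be a large fourth power, and set

$$\Lambda=\log K,\quad q=K^{-1/4},\quad m_0=K\Lambda^{-6},\quad\eta=\Lambda^{-5},\quad Q=K^4,\quad h=\lceil e^{K\Lambda^2}\rceil,\quad p=h^{-200}.$$

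Note that $Q^K=h^{o(1)}$. For a word $w\in\{\pm1\}^k$ with $0\le k<K$, put $\rho(w)=1+\eta\sum_iw_iQ^{-i}$. Let $s(w)$ be its last letter, and let $\rho^-(w)$ be the value of $\rho$ after that letter is deleted. For the empty word, set $s=1$ and $\rho^-=0$. Write $\psi(\rho)=(\rho,-1)^\top$.

Each word has a *chain* of agent types $x_{w,j}$ and task types $z_{w,j}$, for $1\le j\le J=2h^5$. We call $z_{w,1}$ its *head*, and let $z_{w,J+1}$ denote a common default task $D$. Give the chain tasks and $D$ labels $y\in[1,2]$ that are at least $h^{-6}$ apart, with label $1$ for $D$. Let $f_{w,j}\in\mathbb R^5$ list the coefficients, in increasing degree, of $(y-y_1)^2(y-y_2)^2$, where $y_1,y_2$ label $z_{w,j},z_{w,j+1}$.

The covariates have three blocks, and $\theta^*=(0.9;\,-0.1,\dots,-0.1;\,0,0)$.

| Agent type | First coordinate | Penalty block in $\mathbb R^6$ | Probe block in $\mathbb R^2$ | Probability |
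|---|---|---|---|---|
| $A_1,A_2$ | $0.9$ | $0$ | $(\omega,0),\ (0,\omega)$ | $q$ each |
| seven ordinary types | $-0.9$ | $0,\omega e_1,\dots,\omega e_6$ | $0$ | equal shares of the rest |
| controller | $-0.95$ | $\omega e_6$ | $h^{-27}(1,1)$ | $p$ |
| $x_{w,j}$ | $-0.95$ | $\omega(f_{w,j},0)$ | $\pm h^{-30}(1,1)$ for even $j$, else $0$ | $(4+h^{-5})p$ |

| Task type | First coordinate | Penalty block | Probe block | Probability |
|---|---|---|---|---|
| $H$ | $0.9$ | all ones | $0$ | $3q$ |
| $B$ | $-0.9$ | all ones | $(1,1)$ | $q$ |
| $D$ | $-0.95$ | all ones | $0$ | the rest |
| $z_{w,1}$ | $-1$ | $(1,y,\dots,y^4,0)$ | $\psi(\rho(w))$ | $4p$ |
| $z_{w,j}$, $2\le j\le J$ | $-1$ | $(1,y,\dots,y^4,1)$ | $\psi(\rho^-(w))$ for even $j$, else $0$ | $4p$ |

The $h^5$ signs in chain $w$ are chosen to sum to $-s(w)h^4$. Controllers, chain agents and chain tasks are called *rare*. For a rare agent, the *permitted* pairs are a controller with any head, and $x_{w,j}$ with $z_{w,j}$ or $z_{w,j+1}$. These have zero penalty. Every other pair of a rare agent with a chain task or $D$ has its logit lowered by at least $0.1\omega h^{-24}$.

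The penalty block changes any logit by at most an absolute multiple of $\omega$. We fix $\omega>0$ so small that Assumption 1 holds and the finitely many strict exchange inequalities in Appendix D, computed from the first coordinate alone, remain strict.

The horizon is $T=K^4$, and the round sizes are

$$n_1=\lceil m_0/q^2\rceil,\qquad n_2=h^{100},\qquad n_{k+2}=Q^{2k}h^{254}\ \ (1\le k\le K),\qquad n_t=1/q\ \ (t>K+2).$$

Round $k+2$ is called *query $k$*. Its expected number of controllers is $\nu_k=Q^{2k}h^{54}$.

### B. Behavior of the algorithm

After the warm-up, the algorithm never matches an $A_i$ with $B$. In each query, the chains steer all controllers to the head that records the signs of the earlier noise. This biases the two probe coordinates of the estimate by more than the confidence bonus. In the final small rounds, $(A_i,B)$ is often a good match, but its upper confidence bound is close to zero.

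## VI. Conclusions

The regret bound for the UCB-based Hungarian algorithm follows from a likelihood ratio martingale, convexity and a determinant estimate. For the unconstrained estimator, the warm-up must in general grow almost like $\log N$. A norm constraint removes this requirement. Our counterexample uses very large rounds, and the shortest valid warm-up for rounds of bounded size is left open.

## Appendix: Proofs of Theorems

Sections A to C contain the whole proof of the regret bound. Section D verifies the counterexample.

### A. Proof of Theorem 1

Let $V_t=\bar M_t+\sum_i\phi_i^0\phi_i^{0\top}$. Each observation contributes $\dot\mu(\phi^\top\theta)\phi\phi^\top$ to the Hessian of $\ell_t$, so

$$\nabla^2\ell_t\preceq V_t/4\ \text{ everywhere},\qquad\nabla^2L_t(\theta)\succeq\kappa V_t\ \text{ if }\|\theta\|\le1+\|\theta^*\|.\tag{10}$$

Also, for $G\succeq mI$ and $t_1\le t\le T$,

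$$\frac{\det(G+M_t-M_{t_1})}{\det G}\le\Big(1+\frac{N-N_{t_1}}{md}\Big)^d\le\Big(\frac N{md}\Big)^d.\tag{11}$$

The first step is the AM-GM inequality for the eigenvalues of $I+G^{-1/2}(M_t-M_{t_1})G^{-1/2}$. The second uses $md\le\operatorname{tr}M_{t_1}\le N_{t_1}$.

The following lemma is proved in Section C.

**Lemma 1.** Condition on the features of rounds $0,\dots,t_1$, and fix $S\succ0$. With probability at least $1-\delta$, for all $t$ and all $v\in\mathbb R^d$,

$$2[\ell_t(\theta^*)-\ell_t(\theta^*+v)]\le\|v\|_S^2+\log\frac{\det(S+V_t/4)}{\det S}+2\log\frac1\delta.$$

*Proof of Theorem 1.* Work on the event of Lemma 1 with $S=\kappa V_{t_1}/2$, and let $t\ge t_1$. Since $S+V_t/4\preceq V_t/2$, (11) bounds the determinant ratio by $(N/(\kappa md))^d$.

Put $\Delta=\widehat\theta^{t+1}-\theta^*$ and $v=\Delta/\max(1,\|\Delta\|)$. By convexity, $\theta^*+v$ minimizes $L_t$ on the segment $[\theta^*,\theta^*+v]$. The Taylor expansion from $\theta^*+v$ to $\theta^*$ therefore has a nonnegative linear term. Using (10), and then the lemma with $\|\theta^*\|\le1$, we get

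$$\kappa\|v\|_{V_t}^2\le2[L_t(\theta^*)-L_t(\theta^*+v)]\le\frac\kappa2\|v\|_{V_t}^2+d\log\frac N{\kappa md}+2\log\frac1\delta+r.$$

Hence $m\|v\|^2\le\|v\|_{\bar M_t}^2\le\|v\|_{V_t}^2\le\gamma$. If $m>\gamma$, then $\|v\|<1$, so $v=\Delta$ and the bound is proved.

For the constrained variant, take $v=\Delta$ from the start. The segment lies in the unit ball, and the same display applies. □

### B. Proof of Theorem 2

*Proof.* The warm-up features are i.i.d., so $F=\|M_{t_1}-N_{t_1}\Sigma\|_F$ has $\mathbb EF^2\le N_{t_1}$. Changing one feature changes $F$ by at most $\sqrt2$. By McDiarmid's inequality and the first term of (8), with probability at least $1-\delta$,

$$F\le\sqrt{N_{t_1}}\big(1+\sqrt{\log(1/\delta)}\big)\le\sigma^2N_{t_1}/2.$$

On this event $m\ge\sigma^2N_{t_1}/2$. Then (8) gives $m\ge1$ and $\kappa m\ge r$, and the latter implies $\gamma\le2\kappa\lambda^2\le\lambda^2$. The term $d\log N$ in (8) further gives $\kappa m\ge1$ and hence $m>\gamma$. This is its only use.

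By Theorem 1, with overall probability at least $1-2\delta$ we have $\|\widehat\theta^t-\theta^*\|_{\bar M_{t-1}}\le\lambda$ for all $t>t_1$. Since $0<\dot\mu\le1/4$, the Cauchy-Schwarz inequality gives, for every pair,

$$0\le b-u\le\frac\lambda2\|\phi\|_{\bar M_{t-1}^{-1}}.$$

The chosen assignment maximizes the sum of $b$. Round $t$ therefore contributes at most $\lambda a_t/2$ to the regret, where $a_t=\max_i\|\phi_i^t\|_{\bar M_{t-1}^{-1}}\le1$.

Keeping only the feature that attains this maximum gives $\det\bar M_t\ge(1+a_t^2)\det\bar M_{t-1}$. By (11),

$$\sum_{t>t_1}a_t^2\le2\sum_{t>t_1}\log(1+a_t^2)\le2\log\frac{\det\bar M_T}{\det\bar M_{t_1}}\le2d\log\frac Nd.$$

Each warm-up round contributes at most $1$, so $R_T\le t_1+\frac\lambda2(T\sum_{t>t_1}a_t^2)^{1/2}$, which gives (9). □

### C. Proof of Lemma 1

*Proof.* The warm-up features are chosen without reference to the outcomes, so conditioning on them preserves the model. For fixed $v$, the likelihood ratio $e^{\ell_t(\theta^*)-\ell_t(\theta^*+v)}$ is a nonnegative martingale with mean $1$. So is its average over a Gaussian $v$ with mean $0$ and covariance $S^{-1}$, namely

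$$W_t=\sqrt{\frac{\det S}{(2\pi)^d}}\int e^{g_t(v)}\,dv,\qquad g_t(v)=\ell_t(\theta^*)-\ell_t(\theta^*+v)-\tfrac12\|v\|_S^2.$$

Let $v_t$ maximize the strongly concave function $g_t$. By (10), $g_t(v)\ge g_t(v_t)-\frac12\|v-v_t\|^2_{S+V_t/4}$. Integrating gives

$$W_t\ge e^{\max g_t}\sqrt{\det S/\det(S+V_t/4)}.$$

Apply Ville's inequality and take logarithms. □

### D. Proof of Theorem 3

*Proof.* Limits are taken as $K\to\infty$. Constants may depend on $\omega$ and $\delta$, and $c>0$ may change from line to line.

The seven features of pairs (ordinary, $D$) and the two of pairs $(A_i,B)$ form a fixed basis of $\mathbb R^9$. Each has probability at least $q^2$, so Assumption 2 holds with $\sigma^2=cq^2$. We have $\lambda^2\asymp\log N\asymp K\Lambda^2$ and $n_1\asymp K^{3/2}\Lambda^{-6}$, while the right side of (5) is $O(K)$. This proves claims 1 and 2.

**Step 1: A likely event.** Let $\xi_k=\nu_k^{-1/2}\sum(U-u)$, summed over the controllers' pairs in query $k$. The following hold together with probability $1-o(1)$.

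- **(E1)** In every round, each ordinary type makes up at least $1/8$ of the agents, and $D$ at least $39/40$ of the tasks. Under any assignment, each of the seven pairs (ordinary, $D$) thus makes up at least $1/10$ of the pairs. A positive constant fraction of the rounds $t>K+2$ contain an $A_i$, a $B$ and no $H$.
- **(E2)** Rare types occur only in queries. Round 1 has $(1+o(1))m_0$ pairs $(A_i,B)$ for each $i$. In rounds $2,\dots,K+2$, every type count with mean at least $1$ is within a factor $1\pm h^{-20}$ of its mean.
- **(E3)** For all $k$, $K^{-2}\le|\xi_k|\le K$. Also $\sum_{k<K}|\xi_k|\ge cK$.
- **(E4)** In each query, the probe block of $\sum\phi(U-u)$ over the chain agents' pairs has norm at most $1/K$.
- **(E5)** For every $t\ge2$, $\|\widehat\theta^t-\theta^*\|^2+\sum(\widehat u-u)^2=O(\lambda^2)$. Here $\widehat u=\mu(\phi^\top\widehat\theta^t)$ and the sum is over past pairs.

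Hoeffding's inequality gives (E1). For (E2), the expected number of rare arrivals outside the queries is $o(1)$, and Chebyshev's inequality handles the counts. In particular, the last assertion concerns $h^{5+o(1)}$ counts, each with mean at least $h^{54}$, so each fails with probability at most $h^{-14}$.

Given the past and the assignment, $\xi_k$ is a normalized sum of independent centered Bernoulli variables with variances in $[1/6,1/4]$. When the counts are as in (E2), the Berry-Esseen theorem puts its distribution function within $O(1/h)$ of that of a centered normal law with variance of order $1$. The bounds on $|\xi_k|$ thus fail with probability $O(K^{-2})$, and $|\xi_k|\ge1$ has conditional probability at least $c$. A union bound and Azuma's inequality give (E3).

Under (E2), the squared norms of the probe blocks of all chain agents' pairs sum to

$$O(2^KJ\nu_Kh^{-60})=h^{-1+o(1)}.\tag{12}$$

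Chebyshev's inequality then gives (E4).

Finally, since $\nabla L_{t-1}(\widehat\theta^t)=0$ and $r=1$,

$$2[L_{t-1}(\theta^*)-L_{t-1}(\widehat\theta^t)]=\|\widehat\theta^t-\theta^*\|^2+2\sum\mathrm{KL}(\widehat u,u),$$

where KL is the Bernoulli relative entropy. Pinsker's inequality $\mathrm{KL}(\widehat u,u)\ge2(\widehat u-u)^2$ and Lemma 1, with $S=I/2$ and failure probability $1/K$, give (E5).

From now on assume (E1) to (E5). Put

$$w^{(i)}=(\operatorname{sgn}\xi_1,\dots,\operatorname{sgn}\xi_{i-1}),\qquad\rho_i=\rho(w^{(i)}),\qquad\rho_0=0,\qquad\psi_i=\psi(\rho_i).$$

Call a history *regular* if, after round 1, the agents $A_i$ received only $H$ or $D$, and in each completed query $i$ all controllers received the head of $w^{(i)}$. We prove regularity by induction. Fix a round $t\ge2$ with a regular history, and let $k$ be the number of completed queries.

**Step 2: Separating the probe block.** Split vectors as $v=(v',v'')\in\mathbb R^7\times\mathbb R^2$. Let $\alpha$ be the probe block of $\widehat\theta^t$, and let $P\succeq I$ be the probe block of $\bar M_{t-1}$. The features (ordinary, $D$) are a fixed basis of $\mathbb R^7\times\{0\}$. Hence (E1), (E5) and $\lambda^2=o(n_1)$ give

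$$\|(\widehat\theta^t-\theta^*)'\|=O(\lambda N_{t-1}^{-1/2}),\qquad\|v\|^2_{\bar M_{t-1}}\ge cN_{t-1}\|v'\|^2,\qquad\|\alpha\|=O(\lambda).\tag{13}$$

In particular, $b=u+o(1)$ whenever $\phi''=0$.

For $t\ge3$ we have $N_{t-1}\ge h^{100}$, and at most a fraction $h^{-98}$ of the past pairs have $\phi''\ne0$. By the Cauchy-Schwarz inequality, the cross term between the two blocks in $\|v\|^2_{\bar M_{t-1}}$ has size at most $2h^{-49}N_{t-1}^{1/2}\|v'\|\|v''\|_P$. So $\bar M_{t-1}$ is within a factor $1\pm O(h^{-49})$ of its block diagonal part. With (13), this yields

$$b=\mu\big(\phi^\top\theta^*+\alpha^\top\phi''+\lambda\|\phi''\|_{P^{-1}}\big)+O(h^{-40}).\tag{14}$$

For rare agents the two probe terms are $O(\lambda h^{-27})$, so their pairs also have $b=u+o(1)$.

**Step 3: The probe estimate.** For $t\ge3$, regularity and the equation $\alpha=\sum\phi''(U-\widehat u)$ give

$$P=P_0+\sum_{i=1}^kc_iQ^{2i}\psi_i\psi_i^\top+O(h^{-1/2}),\tag{15}$$

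$$\alpha+\sum_{i=1}^k\tilde c_iQ^{2i}(\psi_i^\top\alpha)\psi_i=\sum_{i=1}^kQ^i\xi_i\psi_i+O(m_0).\tag{16}$$

Here $P_0$ is diagonal with entries of order $m_0$, and $c_i,\tilde c_i$ are positive and of order $1$.

To see (16), consider the three kinds of pairs with $\phi''\ne0$. The warm-up pairs contribute $O(m_0)$. The chain agents contribute $O(1)$, by (E4), (E5), (12) and the Cauchy-Schwarz inequality. The controllers of query $i$ have $\phi''=h^{-27}\psi_i$, and the mean value theorem for $\widehat u-u$ gives the displayed terms. By (13), the first seven coordinates add only $O(Q^i\lambda h^{-100})$ to their contribution.

For $1\le i\le k$ we have $|\rho_i-\rho_k|\le Q^{-i}$ and $\psi_i^\top\alpha=\psi_k^\top\alpha+(\rho_i-\rho_k)\alpha_1$. When $k\ge1$, the second coordinate of (16) therefore reads

$$\Big(\sum_i\tilde c_iQ^{2i}\Big)\psi_k^\top\alpha=Q^k\big(\xi_k+O(K/Q)\big).$$

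Since $K/Q=K^{-3}$, (E3) gives

$$\operatorname{sgn}(\psi_k^\top\alpha)=\operatorname{sgn}\xi_k,\qquad|\psi_k^\top\alpha|\asymp Q^{-k}|\xi_k|.\tag{17}$$

Next, with $\bar\rho=-P_{12}/P_{22}$,

$$\|\psi(\rho)\|_{P^{-1}}^2=\frac1{P_{22}}+\frac{P_{22}}{\det P}(\rho-\bar\rho)^2.$$

By (15), $\bar\rho-\rho_k=O(KQ^{-k-1})=o(\eta Q^{-k})$, including when $k=0$. Every value $\rho^-(w)\ne\rho_k$ is at least $\eta Q^{-k}/2$ from $\rho_k$. As $I\preceq P\preceq h^{o(1)}I$, it follows that

$$\|\psi(\rho^-(w))\|_{P^{-1}}\ge\|\psi_k\|_{P^{-1}}+h^{-o(1)}\qquad\text{if }\rho^-(w)\ne\rho_k.\tag{18}$$

**Step 4: Rounds $2,\dots,K+2$.** There are more tasks $H$ than agents of types $A_1,A_2$. If some $A_i$ did not receive $H$, an agent of neither type would have one. Up to the small errors already described, these two pairs have total index at most $1+\mu(-0.729)$. Exchanging their tasks gives at least $2\mu(0.729)$, which is larger because $0.729>\log2$. Thus every $A_i$ receives $H$. This completes the induction for round 2.

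Now consider query $k+1$. The function $(x,z)\mapsto\mu(0.9xz)$ has a positive mixed derivative on $[-1,1]^2$, since $|\ddot\mu|\le\dot\mu$. By another exchange, no ordinary agent's task has a smaller first coordinate than a rare agent's task. Rare agents outnumber chain tasks, and some ordinary agent receives $D$. Hence the rare agents receive all the chain tasks and, apart from these, only copies of $D$.

For these agents and tasks, put $E(x,z)=b(x,z)-\mu(-0.855z_1)$, where $z_1$ is the first coordinate of $z$. By (14), permitted pairs have

$$E=\dot\mu(0.855)\big(\alpha^\top\phi''+\lambda\|\phi''\|_{P^{-1}}\big)+O(h^{-40}),$$

and all others have $E\le-ch^{-24}$. Define task prices by $\Pi(D)=0$ and

$$\Pi(z_{w,j})=\Pi(z_{w,j+1})+E(x_{w,j},z_{w,j})-E(x_{w,j},z_{w,j+1}).$$

Replacing $b$ by $E-\Pi$ subtracts a function of the task, so it preserves the optimal assignments among these agents and tasks. All prices are $O(\lambda h^{-25})$. Under $E-\Pi$, each chain agent is therefore indifferent between its two permitted tasks and strictly prefers them to the rest.

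Among the pairs defining the prices, only $(x_{w,j},z_{w,j})$ with $j$ even has $\phi''\ne0$. Summing along the chain gives

$$\Pi(z_{w,1})=\dot\mu(0.855)\Big[h^{-25}\lambda\|\psi(\rho^-(w))\|_{P^{-1}}-h^{-26}s(w)\,\psi(\rho^-(w))^\top\alpha\Big]+O(h^{-35}).$$

By (18), the first term selects the words with $\rho^-(w)=\rho_k$. For $k=0$ this is just the empty word. For $k\ge1$ there are two, and (17) shows that the second term selects $s(w)=\operatorname{sgn}\xi_k$. So the head of $w^{(k+1)}$ is cheapest, by at least $h^{-26-o(1)}$. A controller has $E=O(\lambda h^{-27})$ at every head, so this head is its unique favorite task.

All rare agents can receive favorite tasks simultaneously. First send the controllers to that head. Then go along each chain, filling the remaining copies of $z_{w,j}$ with agents $x_{w,j}$ and passing the surplus to $z_{w,j+1}$. By (E2), the surplus grows by $(1+o(1))h^{-5}\nu_{k+1}$ at each step. It stays between $0$ and $(3+o(1))\nu_{k+1}$, while each chain task has $(4+o(1))\nu_{k+1}$ copies. The procedure thus fills all chain tasks and sends the remaining rare agents to $D$.

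Consequently every optimal assignment gives each rare agent a favorite task, and the history stays regular.

**Step 5: Rounds $t>K+2$.** Now $k=K$. For $i<K$, put

$$\zeta_i=Q^i(\rho_K-\rho_i)=(1+o(1))\,\eta\operatorname{sgn}\xi_i.$$

Take the inner product of (16) with $(1,\rho_K)$. Using $\psi_K^\top\alpha=O(KQ^{-K})$ from (17), we get

$$\Big(1+\rho_K^2+\sum_{i<K}\tilde c_i\zeta_i^2\Big)\alpha_1=-\sum_{i<K}\zeta_i\xi_i+O(m_0).$$

The right side is at most $-c\eta K$, by (E3) and $m_0=o(\eta K)$. The coefficient on the left is positive and $O(\eta^2K)$. Thus both $\alpha_1$ and $\alpha_2=\rho_K\alpha_1+o(1)$ are at most $-c\Lambda^5$. By (15), the bonus in (14) is only $O(\lambda/\sqrt{m_0})=O(\Lambda^4)$. Therefore $b(A_i,B)=o(1)$.

Suppose the algorithm chose $(A_i,B)$. Exchanging tasks with a pair (ordinary, $D$) would raise their total index from about $\mu(0.7695)<0.69$ to about $\mu(-0.7695)+\mu(0.729)>0.99$. So it never makes this choice, and the induction is complete.

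Finally, take a round $t>K+2$ containing an $A_i$, a $B$ and no $H$. The algorithm gives $D$ to that $A_i$ and gives $B$ to an ordinary agent. Exchanging these tasks raises the true utility by $2[\mu(0.7695)-\mu(0.729)]$, up to the small penalty terms. The round therefore contributes at least $c/n_t=cq$ to the regret. By (E1), $R_T\ge cqT=cT^{15/16}$. □
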